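\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,indentfirst}
\usepackage[margin=.9in]{geometry}

\begin{document}

\title{\Large\bf How far the DSR-scoring method can depart from the Copeland method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many pairwise wins the dominating-set-relaxed (DSR) scoring method of Hou (2024) can overrule. In a tournament, an alternative with $p$ wins can be ranked at least as high as an alternative with $q>p$ wins if and only if $q\le 2p-1$. Every DSR winner therefore has more than half of the maximal Copeland score. The constant $1/2$ is best possible, even with three voters. There are also arbitrarily large tournaments in which an alternative beats all but eleven of its rivals and is ranked last. Hou conjectured that in a tournament every DSR winner is a Copeland winner. We prove that this holds for $m$ alternatives if and only if $m\le6$. Finally, if each alternative ties at most $t$ others, where $t$ is fixed, then the worst ratio of a DSR winner's Copeland score to the maximal one tends to $1/(2t+2)$ as $m$ grows, whatever value in $[0,1]$ is assigned to a tie.

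{\em Keywords}: Social welfare function, DSR-scoring method, Copeland measure, uncovered set, tournament
\end{abstract}

\section{Introduction}

Since Condorcet, it has been known that pairwise majority comparisons need not single out a best alternative. The simplest remedy, the Copeland method, is to count wins, and this count has become a yardstick for other rules. Laffond, Laslier and Le Breton (1994) compare choice functions by their \emph{Copeland measure}, the fraction of the maximal Copeland score that they guarantee. The same criterion has been applied to voting trees (Fischer et al., 2011) and to knockout brackets (Hulett, 2019).

Hou (2024) proposed a social welfare function called the \textbf{DSR-scoring method}. Each alternative splits the alternative set into those it beats and the rest, and points are awarded only for splits that satisfy a relaxed form of domination. Among other things, Hou proved that the method is Condorcet consistent and Paretian, and that in tournaments its winners are uncovered. He also proved that they are Copeland winners in tournaments with at most four alternatives, reported the same for five, and conjectured it in general. We know of no later work on the method.

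We consider a quantitative question that concerns the whole social ranking: \emph{if the DSR-scoring method puts $y$ at least as high as $x$, how many more wins than $y$ can $x$ have?} Being uncovered is of no help here, since an uncovered alternative may have a single win. We obtain the following answers.
\begin{itemize}
\item In tournaments, $p$ wins can be ranked at least as high as $q>p$ wins exactly when $q\le2p-1$ (Theorem 1).
\item The Copeland measure of the method on tournaments is exactly $1/2$, already for three voters (Theorem 2). The unique Copeland winner can even be ranked last while losing only eleven contests (Theorem 3).
\item Hou's conjecture is true for up to six alternatives and false for every larger number (Theorem 4).
\item If each alternative ties at most $t$ others, with $t$ fixed, the sharp asymptotic guarantee is $1/(2t+2)$ (Theorems 5 and 6).
\end{itemize}

The proofs start from the observation that a split can fail only because two alternatives have no commonly beaten alternative. In a tournament, such pairs are the edges of the domination graph of the reversed tournament. Fisher, Lundgren, Merz and Reid (1998) showed that this graph is a forest of caterpillars or an odd cycle with possible pendant and isolated vertices. We do not need their theorem, but our extremal examples are built on these two shapes. Our general bounds come from estimating the scores of both $x$ and $y$ through one vertex cover of such pairs.

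Section 2 fixes the notation and recalls the method. Section 3 introduces blockers and derives the score estimates. Section 4 treats tournaments, Section 5 treats relations with ties, and Section 6 concludes.

\section{Notation and preliminary}

We use the following \textit{notation}.
\begin{itemize}
\item[-] $X$ is a set of $m\ge2$ alternatives with a \textbf{complete relation}: for $x\ne y$, exactly one of $x\succ y$ ($x$ beats $y$), $y\succ x$ and $x\sim y$ ($x$ ties $y$) holds. Every such relation is the majority relation of some profile of linear orderings (McGarvey, 1953). For sets, $A\succ B$ means that each member of $A$ beats each member of $B$.
\item[-] The relation is \textbf{$t$-tied} if each alternative ties at most $t$ others. A \textbf{tournament} is a $0$-tied relation. It is \textbf{regular} if all alternatives have the same number of wins.
\item[-] $D(x)$ is the set of alternatives that $x$ beats, and $D[x]=D(x)\cup\{x\}$. $E(x)$ is the set of alternatives other than $x$ that $x$ beats or ties. We put $d(x)=|D(x)|$, $e(x)=|E(x)|$ and $\Delta=\max_x d(x)$.
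\item[-] A number $\alpha\in[0,1]$ is fixed. We put $\mu(x,y)=1$ if $x\succ y$, $\mu(x,y)=\alpha$ if $x\sim y$ and $x\neq y$, and $\mu(x,y)=0$ otherwise. The \textbf{Copeland score} of $x$ is $c(x)=\sum_y\mu(x,y)$, and its maximizers are the \textbf{Copeland winners}. In a $t$-tied relation, $d(x)\le c(x)\le e(x)\le d(x)+t$.
\item[-] In a tournament, $x$ \textbf{covers} $y$ if $D[y]\subseteq D(x)$. This forces $d(x)>d(y)$.
\item[-] The \textbf{cyclic tournament} on the residues modulo $2k+1$ is the regular tournament in which $i$ beats $i+1,\ldots,i+k$.
\end{itemize}

The next definition restates Definition 4 and formulas (6)--(7) of Hou (2024). Where Hou says that $X$ is $z$-divisible, we say that $z$ is active. His default value is $\alpha=1/2$.

\medskip
\textbf{Definition 1} An alternative $z$ is \textbf{active} if at least one of the following holds.
\begin{itemize}
\item[(k1)] $D(z)=\emptyset$, and some alternative beats $z$.
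\item[(k2)] $D(z)\ne\emptyset$, and no member of $D(z)$ beats a member of $X\setminus D(z)$.
\item[(k3)] $D(z)\ne\emptyset$, and each member of $X\setminus D(z)$ beats some member of $D(z)$.
\item[(k4)] $D(z)\ne\emptyset$, some alternative beats $z$, and $D(z)\subseteq D(v)$ for some $v\ne z$.
\end{itemize}
The \textbf{DSR-score} of $x$ is $\psi(x)=\sum_{z\in X}score_z(x)$, where
\[
score_z(x)=\begin{cases}\sum_{u\in D[z]}\mu(x,u),&\text{if $z$ is active and }x\notin D(z),\\0,&\text{otherwise.}\end{cases}
\]
Alternatives are ranked by decreasing $\psi$, and the maximizers of $\psi$ are the \textbf{DSR winners}.

\medskip
We write $I$ for the set of inactive alternatives, and put $\varepsilon_x=0$ if $x\in I$ and $\varepsilon_x=1$ otherwise. We use one earlier result: \emph{in a tournament, no DSR winner is covered} (Hou, 2024, Proposition 6).

\section{Blockers and DSR-scores}

\subsection{Why an alternative is inactive}

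\textbf{Definition 2} An alternative $w$ \textbf{blocks} $z$ if $z\in E(w)$ and $D(w)\cap D(z)=\emptyset$.

\medskip
\textbf{Lemma 1}
\begin{itemize}
\item[(1)] Every inactive alternative has a blocker.
\item[(2)] In a $t$-tied relation, an alternative blocks at most $2t+1$ alternatives.
\item[(3)] In a tournament, $z$ is inactive iff it is uncovered and has a blocker.
\end{itemize}

\textbf{Proof} If $D(z)=\emptyset$, every other alternative blocks $z$. If $D(z)\ne\emptyset$, then (k3) says precisely that $z$ has no blocker. So (k3) holds iff $z$ has no blocker, which gives (1).

An alternative $w$ ties at most $t$ of the alternatives it blocks. The remaining ones lie in $D(w)$ and beat no member of $D(w)$. Hence they tie one another, and there are at most $t+1$ of them. This gives (2).

In a tournament, (k2) implies (k3), and $z$ satisfies (k1) or (k4) iff it is covered. This gives (3). Q.E.D.

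\medskip
Put $f(d)=d(d+3)/2$, so that $f(d)-f(d-1)=d+1$.

\medskip
\textbf{Proposition 1} In a tournament,
\begin{equation}\label{formula}
\psi(x)=\sum_{z\in D[x]\setminus I}|D(x)\cap D[z]|=f(d(x))-\lambda(x),
\quad\text{where }\lambda(x)=\sum_{z\in D[x]\cap I}|D(x)\cap D[z]|.
\end{equation}

\textbf{Proof} The first equality is Definition 1. Now sum $|D(x)\cap D[z]|$ over all $z\in D[x]$. The term $z=x$ gives $d(x)$, and the other terms give $d(x)+\binom{d(x)}2$. The total is $f(d(x))$. Q.E.D.

\medskip
Formula (\ref{formula}) extends Hou's scoring formula for linear orderings (his Corollary 3). It also shows that the two methods rarely disagree.

\medskip
\textbf{Corollary 1} In a uniformly random tournament, the DSR ranking equals the Copeland ranking with probability at least $1-\binom m2(3/4)^{m-2}$.

\textbf{Proof} For given $w\neq z$, the event $D(w)\cap D(z)=\emptyset$ has probability $(3/4)^{m-2}$. If it occurs for no pair, then $I=\emptyset$ and $\psi(x)=f(d(x))$ for all $x$. Q.E.D.

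\subsection{Two score estimates}

In this subsection the relation is $t$-tied. For each $z\in I$ we fix a blocker $w(z)$ and put $P_z=\{z,w(z)\}$. For $J\subseteq I$, let $h(J)$ be the least size of a subset of $J$ that meets every pair $P_z$ contained in $J$.

\medskip
\textbf{Lemma 2} The set $E(v)$ meets $P_z$ for every $v\in X$ and $z\in I\setminus\{v\}$. Moreover, if $J\subseteq I$ and $v\notin J$, then
\[
|E(v)\cap J|\ge h(J)\qquad\text{and}\qquad |J|-h(J)\le(2t+1)e(v).
\]

\textbf{Proof} If $v=w(z)$, then $z\in E(v)$. Otherwise $v\notin P_z$, and $v$ is not beaten by both members of $P_z$. This proves the first assertion, and the first inequality follows from it.

Let $H\subseteq J$ attain the minimum in the definition of $h(J)$. If $z\in J\setminus H$, then $w(z)\notin J\setminus H$, since otherwise $H$ would miss $P_z\subseteq J$. Consider the $|J|-h(J)$ pairs $P_z$ with $z\in J\setminus H$. A member of $J\setminus H$ lies in exactly one of them. By Lemma 1(2), any other alternative lies in at most $2t+1$ of them. Since $E(v)$ meets them all, the second inequality follows. Q.E.D.

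\medskip
To compare two distinct alternatives $x$ and $y$, we put
\begin{equation}\label{setup}
A=D(x)\setminus I,\qquad a=|A|,\qquad J=(D[x]\cap I)\setminus\{y\},\qquad h=h(J).
\end{equation}
Lemma 2, applied with $v=y$, gives
\begin{equation}\label{cover}
h\le e(y)\qquad\text{and}\qquad |J|-h\le(2t+1)e(y).
\end{equation}
The next lemma shows that a large $h$ both raises the score of $x$ and lowers the score of $y$.

\medskip
\textbf{Lemma 3} With the notation (\ref{setup}),
\[
\psi(x)\ge\varepsilon_xd(x)+\sum_{i=1}^a\max\{1,h+i-t\},\qquad
\psi(y)\le\varepsilon_ye(y)+\sum_{i=h+1}^{e(y)}i .
\]

\textbf{Proof} We have $score_x(x)=\varepsilon_xd(x)$. From the members of $A$, the alternative $x$ receives at least $a+M$ points, where $M$ is the number of wins $z\succ u$ with $z\in A$ and $u\in D(x)$.

List $A$ as $z_1,\ldots,z_a$. Consider the contests of $z_i$ with $z_1,\ldots,z_{i-1}$ and with the members of $E(z_i)\cap J$. By Lemma 2 there are at least $i-1+h$ such contests, and at most $t$ are ties. Since $x\notin E(z_i)$, the set $E(z_i)\cap J$ lies in $D(x)$. So each of these contests that is not a tie is counted in $M$. No contest is considered for two values of $i$. Hence $M\ge\sum_{i=1}^a\max\{0,i-1+h-t\}$, which gives the first inequality.

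Let $B=E(y)\setminus I$, $b=|B|$ and $e=e(y)$. By Lemma 2, $b\le e-h$. The alternative $y$ receives at most $\varepsilon_ye$ points from itself, and all its other points come from $B$. Each $z\in B$ gives at most $1+|D(z)\cap E(y)|$. In total $B$ gives at most
\[
b+\binom b2+b(e-b)=\sum_{i=e-b+1}^{e}i\le\sum_{i=h+1}^{e}i .
\]
This proves the second inequality. Q.E.D.

\section{Comparison with the Copeland method in tournaments}

\subsection{Which Copeland scores can be overruled}

\textbf{Theorem 1} Let $0\le p<q$ be integers. There is a tournament with alternatives $x,y$ such that $d(y)=p$, $d(x)=q$ and $\psi(y)\ge\psi(x)$ if and only if $q\le2p-1$. In that case one can even have $\psi(y)>\psi(x)$.

\textbf{Proof} (Necessity) We use the notation (\ref{setup}). By (\ref{cover}) and Lemma 3 with $t=0$, we have $p\ge h$, $p\ge|J|-h$ and
\begin{equation}\label{key}
\varepsilon_xq+\sum_{i=h+1}^{h+a}i\ \le\ \varepsilon_yp+\sum_{i=h+1}^{p}i .
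\end{equation}
If $p<h+a$, the left sum would exceed the right sum by at least $p+1$, contrary to (\ref{key}). So $p=h+a+s$ for some integer $s\ge0$. Adding $p\ge|J|-h$ gives
\[
a+|J|\le2p-s .
\]
We distinguish four cases.
\begin{itemize}
\item[(a)] $x\notin I$ and $y\notin I$. Then $q=a+|J|$. If $s=0$, then (\ref{key}) gives $q\le p$. So $s\ge1$ and $q\le2p-1$.
\item[(b)] $x\notin I$ and $y\in I$. Then $q\le a+|J|+1$. If $s\le1$, then (\ref{key}) gives $q\le p$. So $s\ge2$ and $q\le2p-1$.
\item[(c)] $x\in I$ and $y\notin I\cap D(x)$. Then $q=a+|J|-1\le2p-1$.
\item[(d)] $x\in I$ and $y\in I\cap D(x)$. Then $q=a+|J|$, and every member of $D(x)$ beats $w(x)$. For $z\in J\setminus\{x\}$ it follows that $w(z)\ne w(x)$ and $w(z)\notin D(x)$. The map $z\mapsto w(z)$ is injective by Lemma 1(2). Thus the $|J|-1$ pairs $P_z$ with $z\in J\setminus\{x\}$ are disjoint and avoid $A\cup\{w(x)\}$. The alternative $y$ beats $w(x)$ and, by Lemma 2, a member of each of these pairs. Hence
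\[
p\ge|J|+|D(y)\cap A| .
\]
Since $p<q$, some member of $A$ beats $y$. By (\ref{formula}), $\psi(x)\ge\binom{a+1}2+1$, whereas $\psi(y)\le f(p)-p=\binom{p+1}2$. So $a\le p-1$, and $q=a+|J|\le2p-1$.
\end{itemize}

(Sufficiency) Let $a=q-p$, so that $1\le a\le p-1$. Take three alternatives $x,u,g$, a linearly ordered set $A$ of size $a$ with last member $y$, and sets $Z=\{z_1,\ldots,z_p\}$ and $W=\{w_1,\ldots,w_p\}$. Complete the tournament as follows.
\begin{itemize}
\item $\{x\}\succ A\cup Z$, $Z\succ A$, $A\succ W$ and $W\succ\{x\}$.
\item $w_i\succ z_i$ for all $i$. For $i<j$, let $w_i\succ w_j$, $w_j\succ z_i$, $z_i\succ z_j$ and $z_j\succ w_i$.
\item $u$ loses exactly to the members of $Z$, and $g$ loses only to $u$.
\end{itemize}
Then $D(y)=W$ and $D(x)=A\cup Z$. The members of $\{x\}\cup A\cup W$ are covered by $g$, so they are active. The sets
\[
D(w_i)=\{x\}\cup\{w_j:j>i\}\cup\{z_j:j\le i\},\quad
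D(z_i)=A\cup\{u\}\cup\{w_j:j<i\}\cup\{z_j:j>i\}
\]
are disjoint, so $w_i$ blocks $z_i$. Only members of $Z$ beat $u$, and they all have the same number of wins, so they are uncovered. Thus $Z\subseteq I$, and (\ref{formula}) gives
\[
\psi(x)=q+\binom{a+1}2\le2p-1+\binom p2=f(p)-1<f(p)=\psi(y).\qquad\text{Q.E.D.}
\]

\subsection{The top and the bottom of the ranking}

In the last construction $y$ is not a winner. The factor two can nevertheless be approached by winners.

\medskip
\textbf{Theorem 2} In a tournament, every DSR winner has at least $(\Delta+1)/2$ wins. For every $k\ge3$ there are three linear orderings of $2k+2$ alternatives whose majority tournament has $\Delta=2k-1$ and a unique DSR winner, which has $k+1=(\Delta+3)/2$ wins. Hence the infimum of $d(y)/\Delta$ over all tournaments and their DSR winners $y$ is $1/2$, and the same holds for three-voter profiles.

\textbf{Proof} The first statement is trivial for a winner with $\Delta$ wins, and follows from Theorem 1 for any other winner. For the second, take $X=\{1,\ldots,2k+1,x\}$ and the profile
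\[
\begin{array}{ll}
\text{voter 1:}&1\succ\cdots\succ k\succ x\succ k+1\succ\cdots\succ2k+1,\\
\text{voter 2:}&k+1\succ\cdots\succ2k+1\succ x\succ1\succ\cdots\succ k,\\
\text{voter 3:}&2k+1\succ k\succ x\succ2k\succ k-1\succ2k-1\succ\cdots\succ1\succ k+1.
\end{array}
\]
Voters 1 and 2 agree inside $\{1,\ldots,k\}$ and inside $\{k+1,\ldots,2k+1\}$. They disagree on all other pairs, which voter 3 decides. So the numbered alternatives form the cyclic tournament, and $x$ loses only to $k$ and $2k+1$.

No numbered alternative covers another, by regularity. Nor does $x$ cover one, since any $k+1$ consecutive residues include $k$ or $2k+1$. The alternatives $i-k$ and $i$ beat no common numbered alternative, and both beat $x$ only when $i=k$. Hence every $i\ne k$ is inactive.

The alternative $k$ has no blocker: it shares the beaten alternative $x$ with $2k+1$, and the beaten alternative $k+1$ with each of $1,\ldots,k-1$. Neither has $x$, since $2k+1\succ1$ and $k\succ k+1$. So $k$ and $x$ are active, and (\ref{formula}) gives
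\[
\psi(k)=2k+2,\quad\psi(x)=2k-1,\quad\psi(2k+1)=k+2,\quad\psi(i)=i+1\ \ (1\le i<k).
\]
All other scores are zero. Thus $k$ is the unique DSR winner, while $d(k)=k+1$ and $\Delta=d(x)=2k-1$. Q.E.D.

\medskip
In this profile the Copeland winner still has the second highest score. It can fare much worse.

\medskip
\textbf{Theorem 3} For every odd $\ell\ge3$ there is a tournament on $m=11\ell+12$ alternatives in which the unique Copeland winner loses only eleven contests and has a strictly smaller DSR-score than every other alternative.

\textbf{Proof} Write $11\ell=2k+1$, and let $K$ be the cyclic tournament modulo $2k+1$. Add an alternative $x$ and, for each of the eleven multiples $a$ of $\ell$ in $K$, an alternative $r_a$. Let $x$ beat all of $K$ and lose to every $r_a$. Let $r_a$ beat $a,a+1,\ldots,a+k$ and lose to the rest of $K$. Finally, let $r_b\succ r_a$ iff $a\succ b$. Note that $i\in K$ beats $r_a$ iff it beats $a$. We have $d(x)=2k+1$, and every other alternative has at most $k+7<2k+1$ wins.

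Each $i\in K$ is blocked by $i-k$. It is not covered by a member of $K$, by regularity, or by $x$, since it beats some $r_a$. If $r_a$ covered $i$, then $r_a$ would beat $i,\ldots,i+k$, so $a=i$. But then $i\succ r_{a+\ell}$ and $r_{a+\ell}\succ r_a$. Hence $K\subseteq I$.

The alternative $x$ has no blocker, because each $r_a$ beats a member of $K$. Neither has $r_a$: it shares the beaten alternative $x$ with every $r_b$, and the beaten alternative $a$ with every $i\in K$ that beats it. So $I=K$, and
\[
\psi(x)=2k+1,\qquad\psi(r_a)\ge score_{r_a}(r_a)+score_x(r_a)=(k+7)+(k+2).
\]
Now let $i\in K$. The next five multiples of $\ell$ after $i$ are $i+\delta_1,\ldots,i+\delta_5$, where $1\le\delta_j\le j\ell\le k$. The alternative $i$ beats $r_{i+\delta_j}$, and both beat $i+\delta_j,\ldots,i+k$. Therefore
\[
\psi(i)\ge\sum_{j=1}^5(k+2-j\ell)=\frac{25\ell+15}2>11\ell=\psi(x).\qquad\text{Q.E.D.}
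\]

\subsection{The smallest counterexample to Hou's conjecture}

\textbf{Theorem 4} In a tournament with $m\le6$ alternatives, every DSR winner is a Copeland winner. For every $m\ge7$ there is a tournament in which this fails. For every $m\ge8$ the two winner sets can be disjoint.

\textbf{Proof} (I) Let $m\ge7$, and let $V$ be any tournament on $s=m-6$ alternatives. Add six alternatives with
\[
\begin{array}{lll}
D(x)=\{z_1,z_2,w_1,w_2\}\cup V,&D(z_1)=\{y,z_2\}\cup V,&D(w_1)=\{z_1,w_2\},\\
D(y)=\{x,w_1,w_2\}\cup V,&D(z_2)=\{y,w_1\}\cup V,&D(w_2)=\{z_1,z_2\},
\end{array}
\]
and $V\succ\{w_1,w_2\}$. The unique Copeland winner is $x$. It covers $w_1$, $w_2$ and all of $V$, and neither $x$ nor $y$ has a blocker. Each $z_i$ is blocked by $w_i$. Only $z_1$ and $z_2$ beat $y$, and $d(z_1)=d(z_2)$, so both are uncovered. Thus $I=\{z_1,z_2\}$, and
\[
\psi(y)=f(s+3),\qquad\psi(x)=f(s+4)-2(s+2)=\psi(y)-(s-1).
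\]
All other scores are at most $f(s+2)$. So the DSR winner set is $\{x,y\}$ for $m=7$ and $\{y\}$ for $m\ge8$.

Now let $m\le6$. The claim is trivial for regular tournaments. It also holds if $\Delta=m-1$, since a Condorcet winner covers all other alternatives. Two cases remain.

(II) Suppose that $\Delta=m-2$ and $2\le\Delta\le4$. Let $d(x)=\Delta$. It suffices to show that $\lambda(x)\le\Delta$, for then $\psi(x)>f(\Delta-1)$. Let $u$ be the only alternative that beats $x$, and put $S=I\cap D(x)$. A member $z$ of $S$ is not covered by $x$, so it beats $u$. Hence $w(z)$ is not $u$ and does not beat $u$. In particular, $w(z)\in D[x]\setminus S$.
\begin{itemize}
\item[(a)] Let $x\in I$. Then $u$ blocks $x$, so all of $D(x)$ beats $u$. Any $z\in S$ would have $w(z)=x$ and $D(z)=\{u\}$, and would be covered by any other member of $D(x)$. So $S=\emptyset$ and $\lambda(x)=\Delta$.
\item[(b)] Let $x\notin I$, and let $x=w(z_0)$ for some $z_0\in S$. Then all other members of $D(x)$ beat $z_0$. For any other $z\in S$, both $z$ and $w(z)$ would beat $z_0$, which is impossible. So $\lambda(x)=1$.
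\item[(c)] Otherwise $x\notin I$, and the pairs $P_z$ with $z\in S$ are disjoint subsets of $D(x)$. Let $z\in S$. Then $D[z]$ misses $w(z)$. By Lemma 2, each of the other pairs has a member beaten by $w(z)$, and $D[z]$ misses that member too. Hence $\lambda(x)\le|S|(\Delta-|S|)\le\Delta^2/4\le\Delta$.
\end{itemize}

(III) Suppose that $m=6$, $\Delta=3$, and a DSR winner $y$ has $d(y)\le2$. Since $y$ is uncovered, every alternative that beats $y$ loses to a member of $D(y)$. As $\Delta=3$, this forces $d(y)=2$. Write $D(y)=\{u,v\}$ with $u\succ v$, and let $Z$ consist of the other three alternatives. Then
\[
\psi(y)=2\varepsilon_y+2\varepsilon_u+\varepsilon_v\le5 .
\]
All members of $Z$ beat $y$, so only $u$ or $v$ can block one of them. Hence $|I\cap Z|\le2$.

Assume first that $D(u)\cap D(v)=\emptyset$. Each member of $Z$ then beats $y$ and exactly one of $u,v$. So $y$ has no blocker and, since $\Delta=3$, $Z$ is a cycle. As $u$ blocks $v$, it blocks no member of $Z$. Thus $Z$ contains two active alternatives $z\succ z'$. The alternative $z$ receives 3 points from itself, 2 from $z'$ and 2 from $y$. So $\psi(z)>\psi(y)$, a contradiction.

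Hence some $z_1\in Z$ loses to both $u$ and $v$. It blocks $y$, so $\varepsilon_y=0$. We have $d(u)\ge2$. Also $d(v)\ge2$, since otherwise $u$ would beat $v$ and all of $Z$. Each possibility gives a contradiction.
\begin{itemize}
\item[(a)] If $u,v\in I$, then $\psi(y)=0$, while an active member of $Z$ has a positive score.
\item[(b)] If $u\in I$ and $v\notin I$, then $\psi(y)=1<d(v)\le\psi(v)$.
\item[(c)] If $u,v\notin I$, then $\psi(y)=3$, while $u$ receives at least 2 points from each of $u$ and $v$.
\item[(d)] If $u\notin I$ and $v\in I$, then $d(u)\le\psi(u)\le\psi(y)=2$. So the other two members $z_2,z_3$ of $Z$ beat $u$, and $D(v)=Z$. If $z_2$ were inactive, it would be blocked by $v$. Then $D(z_2)=\{y,u\}$, and $z_3$ would cover $z_2$. So $z_2$ is active, and likewise $z_3$. Together they give $v$ at least 3 points.
\end{itemize}
This completes the proof. Q.E.D.

\medskip
\textbf{Example 1} For $m=7$ and $V=\{v\}$, the tournament in part (I) has the following scores.
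\begin{center}
\begin{tabular}{lccccccc}
\toprule
&$x$&$y$&$z_1$&$z_2$&$w_1$&$w_2$&$v$\\
\midrule
Copeland score&5&4&3&3&2&2&2\\
Active?&Yes&Yes&No&No&Yes&Yes&Yes\\
DSR-score&14&14&3&6&4&2&5\\
\bottomrule
\end{tabular}
\end{center}

\section{Comparison with the Copeland method when there are ties}

\subsection{A bounded number of ties per alternative}

\textbf{Theorem 5} Let $\alpha\in[0,1]$, and let the relation be $t$-tied. If $\psi(y)\ge\psi(x)$, then
\[
d(x)\le(t+1)\big(2e(y)+1\big).
\]

\textbf{Proof} We may assume $x\ne y$. Use the notation (\ref{setup}) and write $e=e(y)$, so that $h\le e$. Suppose that $h+a-t\ge e+1$. Then the first sum in Lemma 3 contains the terms $h+1,\ldots,e+1$, so $\psi(x)>\psi(y)$. This contradiction shows that $h+a\le e+t$. Together with (\ref{cover}) we obtain
\[
d(x)\le(h+a)+(|J|-h)+1\le e+t+(2t+1)e+1=(t+1)(2e+1).\qquad\text{Q.E.D.}
\]

For $m\geq t+2$, let $\rho_t(m)$ be the minimum of $c(y)/\max_xc(x)$ over all $t$-tied relations on $m$ alternatives and all their DSR winners $y$.

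\medskip
\textbf{Theorem 6} For every fixed integer $t\ge0$ and every $\alpha\in[0,1]$,
\[
\lim_{m\to\infty}\rho_t(m)=\frac1{2t+2}.
\]
The limit is the same if only relations with a unique DSR winner are admitted.

\textbf{Proof} Throughout, $O(1)$ denotes a quantity bounded in terms of $t$ alone. By Theorem 5, every DSR winner $y$ satisfies $\max_xc(x)\le(2t+2)c(y)+O(1)$. Counting wins gives $\max_xc(x)\ge(m-1-t)/2$. Hence $\liminf\rho_t(m)\ge1/(2t+2)$. We construct matching examples in four steps.

(1) \emph{The relation.} For large $m$, write $m=(2t+2)k+L+2t+3$, where
\[
(2t+2)(2t+4)\le L<(2t+2)(2t+5).
\]
For $1\le i\le k$, take an alternative $u_i$ and a set $G_i=\{g_{i,1},\ldots,g_{i,2t+1}\}$. Let $K$ consist of all these $(2t+2)k$ alternatives. We say that $u_i$ has type $0$ and $g_{i,s}$ has type $s$. Take also alternatives $x,r_0,\ldots,r_{2t+1}$ and a set $Y=\{y_1,\ldots,y_L\}$, and put $y=y_1$.
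\begin{itemize}
\item For $i<j$, let $u_j\succ u_i$, $G_j\succ G_i$, $\{u_i\}\succ G_j$ and $G_i\succ\{u_j\}$.
\item The alternatives $u_i,g_{i,1},\ldots,g_{i,t}$ tie one another, and so do $g_{i,t+1},\ldots,g_{i,2t+1}$. For $s>t$, the alternative $g_{i,s}$ loses to $u_i$ and beats $g_{i,1},\ldots,g_{i,t}$.
\item $X\setminus K$ is linearly ordered as $y_1\succ\cdots\succ y_L\succ r_0\succ\cdots\succ r_{2t+1}\succ x$.
\item Within $K$, each member of $Y$ beats the alternatives of type $0$ and loses to the rest. The alternative $r_s$ loses to those of type $s$ and beats the rest. The alternative $x$ beats all of $K$.
\end{itemize}
This relation is $t$-tied, with $c(x)=(2t+2)k$ and $c(y)=k+O(1)$. It remains to show that $y$ is the unique DSR winner for large $k$.

(2) \emph{Every $z\in K\setminus\{u_1\}$ is inactive.} If $z$ has type $s$, then $z\succ r_s$, $r_s\succ x$ and $x\succ z$. So (k1) and (k2) fail. For $g\in G_i$ we have
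\[
D(g)\cap K\subseteq\{u_j:j>i\}\cup\{g_{i,1},\ldots,g_{i,t}\}\cup\bigcup_{j<i}G_j .
\]
Neither $u_i$ nor $u_{i+1}$ beats a member of this set. Outside $K$ they beat only $r_0$, which $g$ does not beat. Thus $u_i$ blocks $g$, and $g$ blocks $u_{i+1}$ if $i<k$. So (k3) fails for $z$.

For (k4), suppose that $D(z)\subseteq D(v)$ with $v\ne z$. Then $v\notin D(z)$. If $z=g_{i,s}$, then $v$ beats $y$ and $r_s$, so $v=g_{j,s}$ with $j>i$. But then $u_j\in D(z)\setminus D(v)$. If $z=u_i$, then $v$ beats $r_0$, so $v\in Y$ or $v=u_j$ with $j>i$. But then $g_{i,2t+1}\in D(z)\setminus D(v)$. So (k4) fails too.

(3) \emph{The score of $y$.} The alternative $y$ satisfies (k3), since $g_{i,s}$ beats $r_s\in D(y)$. The other members of $Y$ satisfy (k4) with $v=y$. The alternative $x$ satisfies (k3), since every alternative outside $K$ beats a member of $K$. If $t=0$, then $r_1$ satisfies (k4) with $v=y$. If $t\ge1$, it satisfies (k3): the members of $Y\cup\{r_0,r_1\}$ beat $x$, each $g_{i,1}$ with $i<k$ beats $u_k$, and $g_{k,1}$ beats $g_{1,2}$.

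These $L+2$ active alternatives lie in $D[y]$, and each of them beats $u_1,\ldots,u_k$. Therefore
\[
\psi(y)\ge(L+2)k .
\]

(4) \emph{The other scores.} Let $v\ne y$.
\begin{itemize}
\item[(a)] If $v\in Y$, then $v$ has no ties and $D[v]\subseteq D(y)$. So $score_z(v)\le score_z(y)$ for all $z$, with strict inequality for $z=y$.
\item[(b)] If $v$ is $x$, some $r_s$ or some $u_i$, then $v$ loses to all of $Y$. It can receive points only from the $2t+4$ alternatives $x,r_0,\ldots,r_{2t+1},u_1$. Hence $\psi(v)\le(2t+4)m\le Lk+O(1)$.
\item[(c)] If $v=g_{i,s}$, then $v$ can receive points only from $Y$, from $r_s$ and, when $i=1$, from $u_1$. Each member of $Y$ gives $k-i+O(1)$ points, and $r_s$ gives at most $k-i+2ti+O(1)$. When $i=1$, the alternative $u_1$ blocks $v$, so it gives $O(1)$. Hence
\[
\psi(v)\le(L+1)(k-i)+2ti+O(1)\le(L+1)k+O(1).
\]
\end{itemize}
In each case $\psi(v)<\psi(y)$ once $k$ is large. Q.E.D.

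\subsection{Unrestricted ties}

By Theorem 6, no positive fraction of the maximal Copeland score is guaranteed when ties are unrestricted. For $\alpha<1$, a single alternative that ties all the others already produces an extreme case.

\medskip
\textbf{Example 2} Let $m\ge7$ be odd, and let $Z$ be a regular tournament on $m-4$ alternatives. Add alternatives $y,z,u$ with $D(y)=\{z,u\}$, $D(z)=\{u\}$, $D(u)=Z$ and $Z\succ\{y,z\}$. Add also an alternative $o$ that ties all the others.

The alternative $o$ is inactive. Every other alternative is blocked by $o$ and lies on a cycle of length three, so it fails (k1)--(k3). The only inclusion between the nonempty sets $D(v)$ of distinct alternatives is $D(z)\subseteq D(y)$. Hence $z$ is the only active alternative, and
\[
\psi(y)=2,\qquad\psi(o)=2\alpha,\qquad\psi(u)=0,\qquad\psi(v)=1\ \text{ for }v\in Z\cup\{z\}.
\]
For $\alpha<1$, and in particular for $\alpha=1/2$, the unique DSR winner $y$ has two wins and $m-4$ losses. The alternative $u$, with $m-4$ wins and two losses, gets no points.

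\section{Conclusion}

We described the inactive alternatives of the DSR-scoring method in terms of blockers, and used this to compare the method with the Copeland method. The findings are as follows.
\begin{itemize}
\item[(1)] The two methods give the same ranking in almost all large tournaments. In every tournament with at most six alternatives, all DSR winners are Copeland winners, and six is the largest number with this property.
\item[(2)] In tournaments, $p$ wins can be ranked at least as high as $q>p$ wins exactly when $q\le2p-1$. The Copeland measure is $1/2$, even for three voters, and a unique Copeland winner can be ranked last.
\item[(3)] With at most $t$ ties per alternative, for fixed $t$, the guarantee tends to $1/(2t+2)$. With unrestricted ties there is none.
\end{itemize}

One small gap remains for winners in tournaments. For odd $\Delta\ge5$, Theorem 2 shows that the least possible number of wins of a DSR winner is either $(\Delta+1)/2$ or $(\Delta+3)/2$. We have not determined which.

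\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Fischer, F., Procaccia, A. D., and Samorodnitsky, A. (2011). A new perspective on implementation by voting trees. \emph{Random Structures and Algorithms}, 39, 59--82.
\item Fisher, D. C., Lundgren, J. R., Merz, S. K., and Reid, K. B. (1998). The domination and competition graphs of a tournament. \emph{Journal of Graph Theory}, 29, 103--110.
\item Hou, F. (2024). A new social welfare function with a number of desirable properties. arXiv preprint, March 2024.
\item Hulett, R. (2019). Single-elimination brackets fail to approximate Copeland winner. \emph{APPROX/RANDOM 2019}, LIPIcs 145, Article 13.
\item Laffond, G., Laslier, J.-F., and Le Breton, M. (1994). The Copeland measure of Condorcet choice functions. \emph{Discrete Applied Mathematics}, 55, 273--279.
\item McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21, 608--610.
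\end{list}

\end{document}
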